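# The Relative Density of Central Similarity Proximity Catch Digraphs over All Expansion Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative density of the central similarity proximity catch digraph (PCD) is known to be asymptotically normal for each fixed expansion parameter $\tau$. We treat all $\tau\in(0,\infty)$ at once, in any fixed dimension $d\ge2$ and for any fixed interior center.

For $n$ independent points with a common bounded density on a simplex, we couple the centered and scaled relative density with one Gaussian process. The error vanishes uniformly on $n^{-2/d}\ll\tau\ll n$, the range between the empty and the complete digraph.

For uniform data, the maxima of the standardized relative density over $\tau>0$ and over $\tau\ge1$ have Gumbel limits, with different normalizations and explicit constants. The first limit also holds in multiple simplices, under conditions on the cell volumes.

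In one simplex, we find the sharp detection threshold of the maximum tests against segregation alternatives that delete corners of size $\varepsilon$. For a triangle with its centroid, the threshold is $n\varepsilon^3=\frac{1701}{5120}\log\log n$. A test with fixed $\tau$ has only trivial power whenever $n\varepsilon^4\to0$.

## 1 Introduction

Proximity catch digraphs describe how the points of one class, $\mathcal X$, are placed relative to those of another, $\mathcal Y$. They grew out of the class cover catch digraphs of Priebe et al. (2001). Each $\mathcal X$ point is assigned a region inside its cell of the Delaunay tessellation of $\mathcal Y$, and sends arcs to the $\mathcal X$ points in that region. The fraction of possible arcs that are present, called the relative density, is used to test for segregation and association.

In the central similarity family, the size of the regions is set by an expansion parameter $\tau$. Ceyhan et al. (2007) proved asymptotic normality for uniform planar data and $\tau\le1$, and noted that normality extends to higher dimensions. Ceyhan (2010, Theorem 3.4) obtained the planar limit, with explicit mean and variance, for every fixed $\tau>0$. General centers are discussed in Ceyhan (2009), and the one-dimensional case is treated in Ceyhan (2016).

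These results require $\tau$ to be fixed in advance, which leaves two gaps. First, the data analysis in Ceyhan (2010) inspects dozens of values of $\tau$, and a pointwise limit does not calibrate the most significant of them. Second, the Pitman efficiency against segregation found there is unbounded in $\tau$, so no fixed value is best.

The relative density, as a function of $\tau$, is an empirical distribution function of $U$-statistic structure. Weak convergence and strong approximation for such processes were studied by Silverman (1983), Dehling et al. (1987), Nolan and Pollard (1988) and Schneemeier (1993). That theory rests on the linear term of the Hoeffding decomposition and gives a functional limit on compact ranges of $\tau$. For small $\tau$, however, the quadratic term dominates, and we shall see that this range determines the overall maximum.

Single statistics with shrinking kernels were treated by Jammalamadaka and Janson (1986) and Döbler and Peccati (2019). The closest general result that we know is due to Imai and Koike (2025). They give a Gaussian approximation over rectangles for finitely many $U$-statistics, whichever Hoeffding term dominates.

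In this article, we prove a weighted coupling over the continuum of expansion parameters, in the spirit of Csörgő et al. (1986). We then derive limit laws for the maximum, of the type found by Darling and Erdős (1956) for partial sums and by Eicker (1979) and Jaeschke (1979) for the empirical process. Armstrong and Kolesár (2018) use a maximum in a similar way to account for a search over bandwidths.

Section 2 defines the PCDs. Section 3 states the limit theorems for one and for multiple simplices, and Section 4 gives the detection threshold. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Central Similarity Proximity Maps and Their PCDs

### 2.1 The Proximity Regions

Fix $d\ge2$. Let $T\subset\mathbb R^d$ be a simplex with vertices $\mathsf y_0,\dots,\mathsf y_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Volume is normalized by $|T|=1$. Fix an interior point $M$, and put
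$$m_i=\lambda_i(M),\qquad m_*=\min_i m_i,\qquad K=T-M,\qquad D(x)=\min_i\lambda_i(x)/m_i .$$
The proximity region of $x\in T$ is
$$N(x,\tau)=(x+\tau D(x)K)\cap T=\{y\in T:\lambda_i(y)\ge\lambda_i(x)-\tau D(x)m_i\text{ for all }i\}.\tag{1}$$
For a triangle with $M$ at its centroid, this is the region $N_{CS}(x,\tau)$ of Ceyhan (2010).

Let $\Gamma(y,\tau)=\{x\in T:y\in N(x,\tau)\}$, $p^+_\tau(x)=|N(x,\tau)|$ and $p^-_\tau(y)=|\Gamma(y,\tau)|$. The region (1) is homothetic to $T$, and
$$p^+_\tau(x)=\Big(\sum_i\min\{\lambda_i(x),\tau D(x)m_i\}\Big)^d.\tag{2}$$

A uniform point of $T$ can be written as $X=DM+(1-D)\xi$. Here $D=D(X)$ has density $d(1-s)^{d-1}$ on $[0,1]$, and $\xi\in\partial T$ is independent of $D$.

### 2.2 The Relative Density

Let $X_1,\dots,X_n$ be iid in $T$, with $n\ge3$. The PCD has an arc from $X_i$ to $X_j$, $j\ne i$, when $X_j\in N(X_i,\tau)$. Put
$$h_\tau(x,y)=\mathbf I\{y\in N(x,\tau)\}+\mathbf I\{x\in N(y,\tau)\},\qquad A(\tau)=\sum_{i<j}h_\tau(X_i,X_j).$$
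The relative density is $\rho(n,\tau)=A(\tau)/(n(n-1))$.

Under the null hypothesis $H_o$ the points are uniform. We define the null quantities
$$\mu(\tau)=\mathbf E_o\,\rho(n,\tau),\qquad g_\tau=p^+_\tau+p^-_\tau-2\mu(\tau),\qquad \nu(\tau)=\mathbf E_o\,g_\tau^2,\qquad \sigma(\tau)^2=\mathbf{Var}_oA(\tau).$$
Counting pairs of pairs gives
$$\mathbf{Cov}_o(A(\tau),A(\tau'))=\tbinom n2\mathbf{Cov}_o(h_\tau,h_{\tau'})+n(n-1)(n-2)\,\mathbf E_o\,g_\tau g_{\tau'}.\tag{3}$$
We use three standardizations:
$$S_n(\tau)=\frac{A(\tau)-\mathbf E_oA(\tau)}{\sigma(\tau)},\qquad R_n(\tau)=\frac{\sqrt n\,(\rho(n,\tau)-\mu(\tau))}{\sqrt{\nu(\tau)}},\qquad Z_n(\tau)=\frac{A(\tau)-\mathbf EA(\tau)}{\sigma(\tau)}.$$
Our test statistic is $S_n$, and $R_n$ is that of Ceyhan (2010). The process $Z_n$ is centered under the true distribution, so $Z_n=S_n$ under $H_o$.

Throughout, $L=\log n$, $L_2=\log L$ and $L_3=\log L_2$. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$, the $m_i$, and the bound $B$ when one is assumed.

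## 3 The Joint Asymptotic Distribution of the Relative Densities

### 3.1 The One Simplex Case

The role of the sample size at parameter $\tau$ is played by
$$\kappa(\tau)=\min\{n^2\tau^d,\;n,\;n/\tau\}.$$

**Theorem 3.1 (Simultaneous Gaussian Approximation).** *Suppose that the $X_i$ have a density at most $B$ with respect to the uniform distribution on $T$. For each $n\ge3$, the sample can be coupled with a continuous centered Gaussian process $G_n$, having the covariance of $Z_n$, so that for all $z\ge1$,*
$$P\Big(|Z_n(\tau)-G_n(\tau)|\le\kappa(\tau)^{-1/50}\text{ for every }\tau\text{ with }\kappa(\tau)\ge z\Big)\ge1-Cz^{-1/50}.$$

The proof is in Appendix 2. Under $H_o$ and for fixed $\tau$, the theorem gives $R_n(\tau)\to\mathcal N(0,1)$ in law, which is the limit in Ceyhan (2010). The restriction to large $\kappa$ cannot be removed. With probability at least $1-C\kappa(\tau)$, the digraph is empty or complete (see the proof of Lemma A.5).

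### 3.2 The Maximum under the Null Hypothesis

Two geometric constants govern the maximum. The first measures the central symmetry of $T$ about $M$:
$$q=|K\cap(-K)|.$$
The second comes from points near $\partial T$. Define the random function
$$\psi(v)=1-\Big(\sum_i\min\{\lambda_i(\xi),vm_i\}\Big)^d,\qquad v\ge0 .$$
It is $d$-Lipschitz, equals $1$ at $0$, and vanishes for $v\ge1/m_*$. Put
$$c_0=\int_0^\infty\mathbf E\,\psi(v)^2dv,\qquad c_1=\int_0^\infty v^2\,\mathbf E\,\psi'(v)^2dv,\qquad\beta=\frac{c_1}{c_0}-\frac14 .$$

**Theorem 3.2 (Limit Laws for the Maximum).** *We have $\beta>0$. Under $H_o$, for every real $x$, as $n\to\infty$,*
$$P\Big(\sup_{\tau>0}S_n(\tau)\le\sqrt{2L_2+L_3+2x}\Big)\longrightarrow\exp\Big(-\frac{e^{-x}}{2\sqrt\pi\,(1+q)}\Big),\tag{4}$$
$$P\Big(\sup_{\tau\ge1}S_n(\tau)\le\sqrt{2L_2+2x}\Big)\longrightarrow\exp\Big(-\frac{\sqrt\beta}{2\pi}\,e^{-x}\Big).\tag{5}$$
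*The same limits hold for $-S_n$, and their squares are the limits for $|S_n|$. In (5), $S_n$ may be replaced by $R_n$. For a triangle with its centroid, $q=2/3$ and $\beta=265/252$.*

The proof is in Appendix 3. In particular, (4) gives a critical value that is asymptotically valid however $\tau$ is selected from the data.

### 3.3 The Multiple Simplex Case

Now let the $X_i$ be uniform on a finite union of simplices with disjoint interiors, such as the Delaunay cells of $\mathcal Y$. The cells are nonrandom but may depend on $n$. In each cell we use (1), with the same $m_0,\dots,m_d$, and there are no arcs between cells. Define $A$, $\sigma$ and $S_n=Z_n$ from this digraph. Let $w_j$ be the relative volumes of the cells, and let $W_r=\sum_jw_j^r$.

**Corollary 3.3.** *Suppose that, for a constant $B$,*
$$nW_2\ge1,\qquad W_5\le BW_2^4,\qquad W_3\ge(1+1/B)W_2^2.\tag{6}$$
*Then the conclusion of Theorem 3.1 holds with $\kappa(\tau)=\min\{n^2W_2\tau^d,n\}$. The limit (4), and its versions for $-S_n$ and $|S_n|$, hold without change.*

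The proof is at the end of Appendix 3. Condition (6) holds for large $n$ for every fixed tessellation whose cells are not all of equal volume. It also allows the number of cells to grow linearly in $n$.

## 4 Asymptotic Power under the Segregation Alternative

We return to one simplex. Under $H^S_\varepsilon$, the points are uniform on $T\setminus\mathcal T_\varepsilon$, where $\mathcal T_\varepsilon=\bigcup_k\{\lambda_k>1-\varepsilon\}$. This is the alternative of Ceyhan (2010), whose parameter in the standard equilateral triangle equals $\sqrt3\,\varepsilon/2$.

The two *maximum tests* of asymptotic level $\alpha\in(0,1)$ reject when the supremum in (4), respectively (5), exceeds the bound shown there. In each case $x$ is chosen so that the limit equals $1-\alpha$. With $U$ of density $d(1-s)^{d-1}$ on $[0,1]$, put
$$H(v)=\sum_{k=0}^d\mathbf E\Big(1-\Big(\frac{v\,m_kU}{1-m_k}\Big)^d\Big)_+,\qquad\gamma^*=\frac{2dc_0}{\max_{v>0}vH(v)^2}.$$
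The maximum is attained, since $H$ is continuous and $0<H(v)\le C\min\{1,1/v\}$.

**Theorem 4.1 (Detection Threshold).** *Let the data follow $H^S_\varepsilon$, with $\varepsilon=\varepsilon_n\to0$.*

*(i) Suppose that $n\varepsilon^{2d-1}/L_2\to\gamma\in[0,\infty]$. The power of either maximum test tends to $\alpha$ if $\gamma<\gamma^*$, and to $1$ if $\gamma>\gamma^*$. For a triangle with its centroid, $\gamma^*=1701/5120$.*

*(ii) If $n\varepsilon^{2d}\to0$, then $R_n(\tau)\to\mathcal N(0,1)$ in law for every fixed $\tau$. Hence the power of the test with that fixed $\tau$ tends to its level.*

The proof is in Appendix 4. In the plane, maximizing over $\tau$ therefore detects corners of size of order $(L_2/n)^{1/3}$, whereas every fixed $\tau$ misses those of size $o(n^{-1/4})$.

## 5 Discussion

The laws (4) and (5) have different causes. For $n^{-2/d}\ll\tau\ll n^{-1/d}$, arcs enter one at a time and the approximating process is rough. The constant $q$ is the limiting probability that such an arc is reciprocated. For $1\ll\tau\ll n$, the missing arcs come from a few points near the boundary, and the approximating process is differentiable. The rough range carries the null maximum, while the smooth range carries the signal of segregation.

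We have not optimized the exponent $1/50$. Limits of Darling–Erdős type are usually approached slowly, so simulated critical values are advisable in practice. By (1), the null law of the whole process $S_n$ in one simplex depends only on $n$ and the $m_i$.

Theorem 4.1 gives the threshold of these particular tests, and is not a minimax statement. A test designed only to find empty corners succeeds once $n\varepsilon^d\to\infty$. We make no claim about power under association or about proportional-edge PCDs.

# APPENDIX

## Appendix 1: Geometric and Moment Estimates

For $t\ge0$, define
$$r_3(t)=c_0^{-1}e^{t/2}\int_0^\infty\mathbf E\,\psi(v)\psi(e^tv)\,dv .$$

**Lemma A.1.** *Under $H_o$, the following hold.*

*(a) We have $p^\pm_\tau\le C\tau^d$ for all $\tau$, and $p^+_\tau=(\tau D)^d$ for $\tau\le1$. If $\eta=\tau/m_*\le1/2$, then*
$$y-(1-\eta)\tau D(y)K\subset\Gamma(y,\tau)\subset y-(1-\eta)^{-1}\tau D(y)K.\tag{7}$$
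*Consequently $\tau^{-d}g_\tau=2(D^d-\mathbf ED^d)+O(\tau)$, uniformly on $T$, as $\tau\to0$.*

*(b) If $D(x)\ge1/(m_*\tau)$, then $N(x,\tau)=T$. Hence $1-p^-_\tau\le C/\tau$ and $1-\mu(\tau)\le C/\tau$. For $\tau\ge1$ and $\tau'=e^t\tau$ with $t\ge0$,*
$$\sqrt{\tau\tau'}\;\mathbf E\,g_\tau g_{\tau'}=dc_0\,r_3(t)+O(\tau^{-1/2}).\tag{8}$$

*(c) For $0\le\delta\le1$, we have $\mu(e^\delta\tau)-\mu(\tau)\le C\delta\min\{\tau^d,1/\tau\}$.*

*(d) We have $\nu(\tau)\asymp\min\{\tau^{2d},1/\tau\}$, and*
$$\sigma(\tau)^2\asymp n^2\tau^d(1+n\tau^d)\quad(\tau\le1),\qquad\sigma(\tau)^2=n^3\nu(\tau)(1+O(1/n))\asymp n^3/\tau\quad(\tau\ge1).$$

**Proof:** (a) The claims for $p^+_\tau$ follow from (2). Extend $D$ to $\mathbb R^d$ by its defining formula. Then $T=\{D\ge0\}$, and $|D(y)-D(x)|\le a/m_*$ whenever $y-x\in aK$, $a\ge0$.

If $x\in\Gamma(y,\tau)$, this gives $D(x)\le D(y)/(1-\eta)$, and the second inclusion follows. If $y-x\in(1-\eta)\tau D(y)K$, it gives $D(x)\ge(1-\eta)D(y)\ge0$, and the first inclusion follows. Taking volumes proves the rest. For $\eta>1/2$, the bound on $p^-_\tau$ is trivial.

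(b) The first assertions follow from (1) and $P(D<s)\le ds$. Since $|\lambda_i(X)-\lambda_i(\xi)|\le D$, (2) gives
$$|1-p^+_\tau(X)-\psi(\tau D)|\le CD\,\mathbf I\{D<1/(m_*\tau)\}\le C/\tau .$$
So $g_\tau(X)=-\psi(\tau D)+O(1/\tau)$. Also $\mathbf E\psi(\tau D)^2\le C/\tau$. The left side of (8) therefore equals
$$d\,e^{t/2}\int_0^\infty\mathbf E\,\psi(v)\psi(e^tv)\,(1-v/\tau)_+^{d-1}dv+O(\tau^{-1/2}).$$
The integrand vanishes for $v\ge e^{-t}/m_*$, and (8) follows.

(c) By (2), $p^+_{e^\delta\tau}\le e^{d\delta}p^+_\tau$. Moreover $p^+_\tau\le\min\{1,\tau^d\}$, and the two functions agree on $\{D\ge1/(m_*\tau)\}$.

(d) The functions $p^\pm_\tau$ are bounded and increase with $\tau$, so (c) shows that $\nu$ is continuous. By (a), $\tau^{-2d}\nu(\tau)\to4\,\mathbf{Var}D^d>0$ as $\tau\to0$. By (8), $\tau\nu(\tau)\to dc_0>0$ as $\tau\to\infty$. To obtain the order of $\nu$, it remains to show that it never vanishes.

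Since $D$ is concave, the set $\{(x,y)\in T^2:y\in N(x,\tau)\}$ is compact and convex. Thus $p^-_\tau$ is upper semicontinuous, and $(p^-_\tau)^{1/d}$ is concave by the Brunn–Minkowski inequality.

Let $\tau\le1$. If $\mathsf y_0\in N(x,\tau)$, then $\lambda_1(x)/m_1=\lambda_2(x)/m_2=D(x)$. Hence $p^-_\tau(\mathsf y_0)=0$. So $p^+_\tau+p^-_\tau$ tends to $0$ at $\mathsf y_0$ but has positive mean, and $\nu(\tau)>0$.

Let $\tau>1$, and suppose that $\nu(\tau)=0$. By continuity, $p^+_\tau+p^-_\tau$ is constant in the interior of $T$. By (2), $p^+_\tau=1$ near $M$. So $p^-_\tau$ is constant near $M$, and by concavity it is maximal there. This forces $p^+_\tau\ge1$ throughout the interior, although $p^+_\tau\to0$ at $\partial T$. Hence $\nu(\tau)>0$.

Finally, use (3). For $\tau\le1$ we have $\mu(\tau)=\tau^d\mathbf ED^d\le1/3$ and $2\mu(1-2\mu)\le\mathbf{Var}\,h_\tau\le4\mu$. For $\tau\ge1$ we have $\mathbf{Var}\,h_\tau\le\mathbf E(2-h_\tau)^2\le C/\tau$. ∎

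In the next two lemmas, the iid variables $X_i$ may take values in any measurable space. For a bounded symmetric kernel $b$, put
$$F(b)=\sum_{i<l}\big(b(X_i,X_l)-\mathbf Eb\big),\qquad\|b\|_r=\Big(n\,\mathbf E\Big(\sum_{l=2}^n|b(X_1,X_l)|\Big)^r\Big)^{1/r}.$$

**Lemma A.2.** *Suppose that $|b|\le2$, $\ \sup_x\mathbf E|b(x,X_2)|\le C\tau^d$ and $\mathbf E|b|\le C\delta\min\{\tau^d,1/\tau\}$. Then*
$$\|b\|_r^r\le C\delta\,\sigma(\tau)^r\kappa(\tau)^{1-r/2},\qquad r=1,2,3,4.\tag{9}$$

**Proof:** Let $\tau\le1$ and $f(x)=\mathbf E|b(x,X_2)|$, so that $\mathbf Ef^r\le C\delta\tau^{dr}$. Given $X_1$, the terms $|b(X_1,X_l)|$ are iid in $[0,2]$. The conditional $r$th moment of their sum is thus at most $C(nf+(nf)^r)$. Hence
$$\|b\|_r^r\le C\delta\,n^2\tau^d(1+n\tau^d)^{r-1}.$$
This is (9), because $\kappa\asymp n^2\tau^d/(1+n\tau^d)$.

For $\tau>1$, Jensen's inequality gives $\|b\|_r^r\le Cn^{r+1}\mathbf E|b|\le C\delta n^{r+1}/\tau$, which is again (9). ∎

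Put $b_\tau=h_\tau$ for $\tau\le1$, and $b_\tau=h_\tau-2$ for $\tau>1$. Then $Z_n(\tau)=F(b_\tau)/\sigma(\tau)$. By Lemma A.1, for any density at most $B$,
$$\text{(9) holds for }b_\tau\text{ with }\delta=1,\text{ and for }h_{e^\delta\tau}-h_\tau\text{ with }0\le\delta\le1.\tag{10}$$

## Appendix 2: Proof of Theorem 3.1

The next lemma combines a resampling covariance identity with the Efron–Stein inequality, following the method of Chatterjee (2008). We need a form in which each coordinate has its own weight.

**Lemma A.3.** *There is a universal constant $C$ with the following properties.*

*(a) $\mathbf EF(b)^2\le C\|b\|_2^2$ and $\mathbf EF(b)^4\le C(\|b\|_2^4+\|b\|_4^4)$.*

*(b) Let $F=(F(b_1),\dots,F(b_J))$, and let $G$ be centered Gaussian with the same covariance. Let $f$ be smooth and bounded, with bounded derivatives. If $|\partial_{jk}f|\le a_ja_k$ and $|\partial_{jkl}f|\le a_ja_ka_l$ for positive numbers $a_j$, then*
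$$|\mathbf Ef(F)-\mathbf Ef(G)|\le C\Big(\sum_ja_j\|b_j\|_4\Big)^2+C\Big(\sum_ja_j\|b_j\|_3\Big)^3 .$$

**Proof:** *A covariance identity.* Let $(X_i')$ be an independent copy of the sample. For a function $Y$ of the sample, let $Y^i$ be its value when $X_i$ is replaced by $X_i'$, and let $\Delta_iY=Y-Y^i$. Put
$$\bar b(x)=\mathbf Eb(x,X_2),\qquad\tilde b(x,y)=\tfrac12\big(b(x,y)+\bar b(x)+\bar b(y)\big).$$
The inequalities of Jensen and Minkowski give $\|\tilde b\|_r\le\frac32\|b\|_r$.

If $F(b)=F^{(1)}+F^{(2)}$ is the Hoeffding decomposition, then $\tilde F:=F(\tilde b)=F^{(1)}+F^{(2)}/2$. Hence $\sum_i(\tilde F-\mathbf E_i\tilde F)=F(b)$, where $\mathbf E_i$ integrates out $X_i$. It follows that
$$\mathbf E[F(b)Y]=\tfrac12\sum_i\mathbf E[\Delta_i\tilde F\,\Delta_iY].\tag{11}$$

*A variance bound.* For two kernels $b$ and $c$, let $\Xi=\sum_i\Delta_iF(b)\,\Delta_iF(c)$. We claim that
$$\mathbf{Var}\,\Xi\le C\|b\|_4^2\|c\|_4^2.\tag{12}$$
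For $i\ne l$, put $b_{il}=b(X_i,X_l)-b(X_i',X_l)$, and let $b_{ii}=0$. Put $P_i=\sum_l(|b_{il}|+|b_{li}|)$. Define $c_{il}$ and $Q_i$ from $c$ in the same way. Then $\Delta_iF(b)=\sum_lb_{il}$, $\ \mathbf E\sum_iP_i^4\le C\|b\|_4^4$ and $\mathbf E\sum_iQ_i^4\le C\|c\|_4^4$.

Form $\Xi_l$ from $\Xi$ by deleting all terms that involve the index $l$. It does not depend on $(X_l,X_l')$, and
$$|\Xi-\Xi_l|\le P_lQ_l+\sum_i|b_{il}|Q_i+\sum_i|c_{il}|P_i .$$
By the Cauchy–Schwarz inequality and two applications of Hölder's inequality,
$$\begin{aligned}\sum_l\Big(\sum_i|b_{il}|Q_i\Big)^2&\le\sum_{i,l}|b_{il}|P_lQ_i^2\le\Big(\sum_lP_l^4\Big)^{1/3}\Big(\sum_iP_iQ_i^3\Big)^{2/3}\\&\le\Big(\sum_iP_i^4\Big)^{1/2}\Big(\sum_iQ_i^4\Big)^{1/2}.\end{aligned}$$
The other two terms obey the same final bound. The Efron–Stein inequality $\mathbf{Var}\,\Xi\le\sum_l\mathbf E(\Xi-\Xi_l)^2$ now gives (12).

*Part (a).* Write $F=F(b)$ and $\Lambda=\frac12\sum_i\Delta_i\tilde F\Delta_iF$. By (11), $\mathbf EF^2=\mathbf E\Lambda\le C\|b\|_2^2$. Next,
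$$\Delta_i(F^3)=\tfrac32\big(F^2+(F^i)^2\big)\Delta_iF-\tfrac12(\Delta_iF)^3.$$
So (11) and the exchangeability of $X_i$ and $X_i'$ give
$$\mathbf EF^4=3\,\mathbf E[F^2\Lambda]-\tfrac14\sum_i\mathbf E[\Delta_i\tilde F(\Delta_iF)^3]\le\tfrac12\mathbf EF^4+\tfrac92\mathbf E\Lambda^2+C\|b\|_4^4 .$$
Applying (12) to $\Lambda$ proves (a).

*Part (b).* Let $G$ be independent of both samples, and let $Y_u=\sqrt uF+\sqrt{1-u}\,G$. Put $\Lambda_{jk}=\frac12\sum_i\Delta_i\tilde F_j\Delta_iF_k$, whose mean is $\mathbf{Cov}(F_j,F_k)$.

Differentiate $\mathbf Ef(Y_u)$ in $u$. Use Gaussian integration by parts on the terms with a factor $G_j$. On those with a factor $F_j$, use (11) and a first-order Taylor expansion of $\Delta_i\partial_jf(Y_u)$. This gives
$$\Big|\frac d{du}\mathbf Ef(Y_u)\Big|\le\sum_{j,k}a_ja_k\mathbf E|\Lambda_{jk}-\mathbf E\Lambda_{jk}|+\sum_i\mathbf E\Big[\Big(\sum_ja_j|\Delta_i\tilde F_j|\Big)\Big(\sum_ka_k|\Delta_iF_k|\Big)^2\Big].$$
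Bound the first sum by (12), and the second by the inequalities of Hölder and Minkowski. Integration over $u\in(0,1)$ proves (b). ∎

**Lemma A.4.** *Let the density be at most $B$. For all $\tau>0$ and $0\le\delta\le1$,*
$$\mathbf EZ_n(\tau)^2\le C,\qquad\mathbf E\big(Z_n(e^\delta\tau)-Z_n(\tau)\big)^2\le C\delta.\tag{13}$$
*If $1/\kappa(\tau)\le\delta\le1$, then $\mathbf EZ_n(\tau)^4\le C$ and*
$$\mathbf E\sup_{\tau\le\tau'\le e^\delta\tau}|Z_n(\tau')-Z_n(\tau)|^4\le C\delta^2.\tag{14}$$
*A centered Gaussian process satisfying (13) has a continuous version, which satisfies (14) for all $\delta\le1$.*

**Proof:** The bounds on the moments of $Z_n(\tau)$ follow from (10) and Lemma A.3(a). Write $\kappa=\kappa(\tau)$, and put
$$Y(t)=\frac{A(e^t\tau)-\mathbf EA(e^t\tau)}{\sigma(\tau)},\qquad0\le t\le1 .$$
The functions $\sigma$ and $\kappa$ change by bounded factors on $[\tau,e\tau]$. So, by the same two results, an increment of $Y$ over an interval of length $\ell$ has variance at most $C\ell$ and fourth moment at most $C(\ell^2+\ell/\kappa)$. By (9) with $r=1$, the corresponding increment of $\mathbf EA/\sigma(\tau)$ is at most $C\ell\sqrt\kappa$.

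The variance bound under $H_o$ gives $|\sigma(e^t\tau)/\sigma(\tau)-1|\le C\sqrt t$. Therefore
$$|Z_n(e^t\tau)-Z_n(\tau)|\le C|Y(t)-Y(0)|+C\sqrt t\,|Z_n(\tau)| .$$
This proves (13) and reduces (14) to the same bound for $Y$.

Bisect $[0,\delta]$ repeatedly until the mesh lies in $[1/\kappa,2/\kappa)$. The largest increment at level $j$ has $L^4$ norm at most $C2^{j/4}(2^{-j}\delta)^{1/2}$. These bounds sum to at most $C\sqrt\delta$. Since $A$ is nondecreasing, passing from the finest grid to all $t$ adds at most $C\kappa^{-1/2}\le C\sqrt\delta$. This proves (14).

For a Gaussian process, the fourth moments of increments are at most $C\ell^2$ at every scale. The same chaining then applies without stopping. ∎

**Proof of Theorem 3.1:** We use Gaussian smoothing as in Yurinskii (1977), followed by the maximal coupling of Goldstein (1979).

*The grid.* Consider the blocks $[e^k,e^{k+1}]$, $k\in\mathbb Z$, for which $\kappa_k:=\kappa(e^k)\ge1$. The $\kappa_k$ form two geometric progressions, together with $O(\log n)$ values equal to $n$. Hence, for $a>0$,
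$$\sum_{k:\,\kappa_k\ge z}\kappa_k^{-a}\le C_az^{-a}\log(2z),\qquad z\ge1.\tag{15}$$
Divide block $k$ into $\lfloor\kappa_k^{1/8}\rfloor$ intervals of equal logarithmic length. List all their left endpoints as $\tau_1,\dots,\tau_J$, in order of nonincreasing $\kappa_k$. Put $s_j=\kappa_k^{-1/30}$ when $\tau_j$ comes from block $k$.

Let $G_n$ be the continuous Gaussian process supplied by Lemma A.4. With independent standard normal variables $\eta_j,\eta_j'$, put
$$V_j=Z_n(\tau_j)+s_j\eta_j,\qquad V_j'=G_n(\tau_j)+s_j\eta_j'.$$

*Total variation.* For a Borel set $E$, the function $f(x)=P((x_j+s_j\eta_j)_j\in E)$ satisfies the hypotheses of Lemma A.3(b) with $a_j=2/s_j$. This is seen by differentiating the Gaussian density. By (10),
$$\|b_\tau/\sigma(\tau)\|_4\le C\kappa(\tau)^{-1/4},\qquad\|b_\tau/\sigma(\tau)\|_3\le C\kappa(\tau)^{-1/6}.$$
Restrict $V$ and $V'$ to the blocks with $\kappa_k\ge z$. By (15), the total variation distance between the restrictions is at most
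$$C\Big(\sum_{\kappa_k\ge z}\kappa_k^{\frac18+\frac1{30}-\frac14}\Big)^2+C\Big(\sum_{\kappa_k\ge z}\kappa_k^{\frac18+\frac1{30}-\frac16}\Big)^3\le Cz^{-1/40}\log^3(2z).\tag{16}$$

*One coupling for all $z$.* Let $f_j$ and $f_j'$ be the densities of the first $j$ coordinates of $V$ and $V'$, and let $e_j=\min\{f_j,f_j'\}$. We build the coordinates in order, so that the first $j$ agree with subprobability density $e_j$. We start with $e_0=1$.

Given agreement at $x\in\mathbb R^j$, let the next coordinates agree at $y$ with subprobability density $e_{j+1}(x,y)/e_j(x)$. This is possible because $\int e_{j+1}(x,y)\,dy\le e_j(x)$. In every remaining case, if $(V_1,\dots,V_j)=x$, draw $V_{j+1}$ with density proportional to $(f_{j+1}-e_{j+1})(x,\cdot)$. Treat $V'$ in the same way. The remaining mass at $x$ is $f_j(x)-\int e_{j+1}(x,y)\,dy$, so the marginal laws are correct.

This coupling attains the total variation distance on every initial segment. We attach the sample and the $\eta_j$ through their conditional law given $V$. Likewise we attach $G_n$ and the $\eta_j'$ given $V'$.

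*Conclusion.* By (14), the probability that $Z_n$ or $G_n$ differs, somewhere in block $k$, by more than $\kappa_k^{-1/40}$ from its value at the preceding grid point is at most
$$C\kappa_k^{\frac18-\frac14+\frac1{10}}=C\kappa_k^{-1/40}.$$
By the Gaussian tail bound, the same bound holds for the probability that some $s_j|\eta_j|$ or $s_j|\eta_j'|$ in this block exceeds $\kappa_k^{-1/40}$.

By (15) and (16), with probability at least $1-Cz^{-1/50}$ we thus have $|Z_n-G_n|\le4\kappa_k^{-1/40}$ on every block with $\kappa_k\ge e^{-d}z$. For $z$ above a constant, these blocks cover $\{\kappa\ge z\}$, and $4\kappa_k^{-1/40}\le\kappa(\tau)^{-1/50}$ on them. Smaller $z$ are covered by increasing $C$. ∎

## Appendix 3: Proofs of Theorem 3.2 and Corollary 3.3

We use the following classical result. For the one-sided form, see Pickands (1969) and Leadbetter et al. (1983, Section 12.3). For the two-sided form, see Bickel and Rosenblatt (1973, Appendix).

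**Extremes of stationary Gaussian processes.** *Let $\zeta$ be a continuous stationary Gaussian process with mean $0$, variance $1$ and exponentially decaying correlation $r$. Suppose that $r(t)=1-c|t|^a+o(|t|^a)$ as $t\to0$, with $c>0$ and $a\in\{1,2\}$. Let $\phi$ be the standard normal density, $\mathcal H_1=1$ and $\mathcal H_2=\pi^{-1/2}$. If $\ell,u\to\infty$ and*
$$\ell\,c^{1/a}\mathcal H_a\,u^{2/a-1}\phi(u)\to y\in(0,\infty),\tag{17}$$
*then $P(\max_{[0,\ell]}\zeta\le u)\to e^{-y}$ and $P(\max_{[0,\ell]}|\zeta|\le u)\to e^{-2y}$.*

From now on, $\Theta=L^{50}$ and $n$ is large.

**Lemma A.5.** *Uniformly over densities at most $B$, we have $\sup_{\kappa(\tau)\le1}|Z_n(\tau)|=O_P(1)$. On any nonrandom interval of logarithmic length $O(L_2)$, we have $\sup|Z_n|=O_P(L_2^{1/4})$.*

**Proof:** Let $A^*=A$ for $\tau\le1$, and $A^*=n(n-1)-A$ for $\tau>1$. By (10), $\mathbf EA^*/\sigma\le C\sqrt\kappa$. Fix $\eta\in(0,1)$. Monotonicity and Lemma A.1(d) give
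$$\mathbf E\sup_{\eta\le\kappa(\tau)\le1}A^*(\tau)/\sigma(\tau)\le C\eta^{-1/2}.$$
Outside an event of probability at most $C\eta$, $A^*$ vanishes on $\{\kappa\le\eta\}$. For small $\tau$ this is Markov's inequality. For $\tau\ge n/\eta$, a missing arc requires $D(X_i)<\eta/(m_*n)$ for some $i$. This proves the first claim.

For the second, cover the part of the interval in $\{\kappa\ge1\}$ by $O(L_2)$ intervals $[\tau,e\tau]$ with $\kappa(\tau)\ge1$. On each of them, $\mathbf E\sup|Z_n|^4\le C$ by Lemma A.4. ∎

**Lemma A.6.** *Let $Y$ and $Y'$ be processes on an interval of logarithmic length $O(L)$, both satisfying (14) with $\delta=L^{-6}$.*

*(a) If $\mathbf E(Y-Y')^2\le CL^{-10}$ at each point of a grid of logarithmic mesh $L^{-6}$, then $\sup|Y-Y'|=o_P(1/L)$.*

*(b) If both are centered Gaussian and their covariances differ uniformly by $O(L^{-17})$, then they can be coupled so that (a) applies.*

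**Proof:** The grid has $O(L^7)$ points. So, for fixed $\eta>0$,
$$P(\sup|Y-Y'|>3\eta/L)\le CL^7(\eta^{-2}L^{-8}+\eta^{-4}L^{-8})\to0 .$$

In (b), the covariance matrices $\Sigma,\Sigma'$ on the grid satisfy
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma'\|_{\rm op}=O(L^{-10}).$$
Apply the two square roots to the same standard normal vector, and complete the paths conditionally. ∎

**Proof of Theorem 3.2:** Put
$$I_1=[\Theta n^{-2/d},\,\Theta^{-1}n^{-1/d}],\qquad I_2=[\Theta n^{-1/d},\,\Theta^{-1}],\qquad I_3=[\Theta,\,n/\Theta].$$
On these intervals $\kappa\ge\Theta$. Outside them, $\sup|S_n|=O_P(L_2^{1/4})$ by Lemma A.5, so that part can be ignored.

*Covariances.* Let $Q(a)=|K\cap(-aK)|$, and put
$$r_1(t)=e^{-dt/2}\,\frac{1+Q(e^t)}{1+q},\qquad r_2(t)=1,\qquad t\ge0 .$$
We claim that, if $\tau\le\tau'=e^t\tau$ both lie in $I_k$, then
$$\mathbf{Cov}(S_n(\tau),S_n(\tau'))=r_k(t)+O(\Theta^{-1/2}).\tag{18}$$

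Consider $I_1$. For $c\ge1$ we have $Q(a)\le Q(ca)\le c^dQ(a)$. So (7) gives
$$\mathbf Eh_\tau h_{\tau'}=2\mu(\tau)+2\,\mathbf E|N(X,\tau)\cap\Gamma(X,\tau')|=2\mu(\tau)\big(1+Q(e^t)+O(\tau')\big).$$
The other contributions to (3) are $O(n^3\tau^d\tau'^d)$. Since $\mu(\tau)=\tau^d\mu(1)$ and $n\tau'^d\le1/\Theta$, the covariance (3) equals
$$n^2\sqrt{\mu(\tau)\mu(\tau')}\,\big((1+q)r_1(t)+O(1/\Theta)\big).$$

On $I_2$, the first term of (3) is $O(n^2(\tau\tau')^{d/2})$, and $n\tau^d\ge\Theta$. By Lemma A.1(a), (3) equals
$$n^3(\tau\tau')^d\big(4\,\mathbf{Var}D^d+O(1/\Theta)\big).$$

On $I_3$, the first term is $O(n^2(\tau\tau')^{-1/2})$. By (8), (3) equals
$$n^3(\tau\tau')^{-1/2}\big(dc_0r_3(t)+O(\Theta^{-1/2})\big).$$

In each case, dividing by $\sigma(\tau)\sigma(\tau')$, which is obtained by setting $t=0$, proves (18). The logarithmic lengths of $I_1$ and $I_3$ tend to infinity. Hence $r_1(|t|)$ and $r_3(|t|)$ are limits of correlation functions, and so are positive definite. They also satisfy $0\le r_k(t)\le Ce^{-t/2}$.

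*Behavior at zero.* Let $\varrho$ be the radial function of $K$. Up to a constant factor,
$$Q(a)=\int_{S^{d-1}}\min\{\varrho(\theta),a\varrho(-\theta)\}^d\,d\theta .$$
A simplex of dimension $d\ge2$ has no two parallel facets. So $\varrho(\theta)\ne\varrho(-\theta)$ for almost every $\theta$, and $Q$ is differentiable at $1$ by dominated convergence. The identity $Q(a)=a^dQ(1/a)$ then gives $Q'(1)=dq/2$. Hence
$$r_1(t)=1-\frac{d}{2(1+q)}\,t+o(t),\qquad t\downarrow0.\tag{19}$$

Since $\psi$ is Lipschitz and has bounded support, dominated convergence gives
$$\frac{2c_0(1-r_3(t))}{t^2}=\int_0^\infty\mathbf E\Big(\frac{e^{t/2}\psi(e^tv)-\psi(v)}t\Big)^2dv\longrightarrow\int_0^\infty\mathbf E\big(v\psi'(v)+\tfrac12\psi(v)\big)^2dv .$$
The last integral is positive, because its integrand tends to $1/4$ at $0$. It equals $c_1-c_0/4$, because $\int v\psi\psi'=-\frac12\int\psi^2$. Thus $\beta>0$, and
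$$r_3(t)=1-\beta t^2/2+o(t^2).\tag{20}$$

*The maxima.* Let $\zeta_k$ be a continuous centered stationary Gaussian process with covariance $r_k(|t|)$. Apply Theorem 3.1 with $z=\Theta$, and then (18) and Lemma A.6. For each $k$, this gives a coupling with
$$\sup_{\tau\in I_k}|S_n(\tau)-\zeta_k(\log\tau)|=O_P(1/L).$$
An error of this size changes $x$ in (4) or (5) by $o_P(1)$. The process $\zeta_2$ is constant in time, so $I_2$ contributes only $O_P(1)$.

For $I_3$, use (17) with $\ell\sim L$, $a=2$, $c=\beta/2$ and $u^2=2L_2+2x$. Then $y=\sqrt\beta\,e^{-x}/(2\pi)$. This proves (5) and its versions for $-S_n$ and $|S_n|$. By Lemma A.1(d), $R_n=S_n(1+O(1/n))$ uniformly on $\tau\ge1$, so they also hold for $R_n$.

Since $L_3\to\infty$, it follows that $\sup_{I_3}|S_n|$ stays below the bound in (4) with probability tending to one. For $I_1$, use (17) with $\ell\sim L/d$, $a=1$, $c=d/(2(1+q))$ and $u^2=2L_2+L_3+2x$. Then $y=e^{-x}/(2\sqrt\pi(1+q))$. This proves (4) and its versions.

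*The triangle with its centroid.* The set $K\cap(-K)$ is $K$ with three corners of area $1/9$ removed. So $q=2/3$.

The coordinates of $\xi$ are $0$, $b/2$ and $1-b/2$ in some order, with $b$ uniform on $[0,1]$. Thus $\psi(v)=1-y^2$, where $y=2v/3$ for $y\le b$, and $y=v/3+b/2$ for $b\le y\le1$. Changing variables gives
$$\frac{c_0}3=\frac12\int_0^1(1-y^2)^2(1+y)\,dy=\frac7{20},$$
$$\frac{c_1}3=\mathbf E\Big[\int_0^b2y^4dy+\int_b^14y^2(y-b/2)^2dy\Big]=\frac1{15}+\frac7{18}=\frac{41}{90}.$$
Hence $\beta=82/63-1/4=265/252$. ∎

As a check, $dc_0=21/10$ agrees with the limit $168/80$ of $\tau\nu(\tau)$ given by the formula in Ceyhan (2010).

**Proof of Corollary 3.3:** We keep $\mu$, $\nu$ and $p^\pm_\tau$ for the one-simplex quantities, and put $\tilde\mu=W_2\mu$. Let $w$ be the relative volume of the cell containing $X$. It is independent of the barycentric coordinates of $X$ in that cell. By (6), $\mathbf Ew^r=W_{r+1}\le CW_2^r$ for $1\le r\le4$.

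The conditional mean of $h_\tau$ given one argument is now $w(p^+_\tau+p^-_\tau)$. By (6), its variance is
$$W_3\nu+4\mu^2(W_3-W_2^2)\asymp\tilde\mu^2 .$$
Also $\mathbf{Var}\,h_\tau\le4\tilde\mu$, and $\mathbf{Var}\,h_\tau\asymp\tilde\mu$ for $\tau\le1$. Using $nW_2\ge1$ when $\tau>1$, we obtain for all $\tau$
$$\sigma^2\asymp n^2\tilde\mu(1+n\tilde\mu),\qquad\kappa\asymp n^2\tilde\mu/(1+n\tilde\mu).$$

Reparametrize by $\tau^*=(\mu(\tau)/\mu(1))^{1/d}$. By (2) this is continuous and strictly increasing. It equals $\tau$ for $\tau\le1$ and has a finite limit as $\tau\to\infty$.

Let $b$ be $h_\tau$, with $\delta=1$, or the increment of $h$ between $\tau^*$ and $e^\delta\tau^*$. Its conditional mean $f$ satisfies $f\le Cw\mu(\tau)$ and $\mathbf E[f\mid w]\le C\delta w\mu(\tau)$. So $\mathbf Ef^r\le C\delta\tilde\mu^r$ for $r\le4$, and the first part of the proof of Lemma A.2 gives (9).

Appendix 2 uses only these kernel bounds, the monotonicity of $A$, the bounded ratios of $\sigma$ and of $\kappa$ within a block, and (15). All of these hold in the parameter $\tau^*$, with the last block truncated. This proves the coupling. The proof of Lemma A.5 also applies, and $\{\kappa\le1\}$ now contains only small $\tau$.

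For the maximum, take
$$I_1=[\Theta(n^2W_2)^{-1/d},\,\Theta^{-1}(nW_2)^{-1/d}],\qquad I_2=[\Theta(nW_2)^{-1/d},\,\Theta^{-1}],$$
where $I_2$ may be empty. The rest of $\{\kappa\ge1\}$ consists of at most three intervals of logarithmic length $O(L_2)$ in $\tau^*$.

The interval $I_1$ lies in $(0,1/\Theta]$ and has the same logarithmic length as before. Both $\mu$ and $\mathbf Eh_\tau h_{\tau'}$ are multiplied by $W_2$, so (18) holds there with $r_1$.

On $I_2$, we have $w(p^+_\tau+p^-_\tau)/(W_2\tau^d)=2wD^d/W_2+O(\tau)$ in $L^2$. The leading term has variance $\asymp1$, so (18) holds with $r_2$. The proof of (4) now applies. ∎

## Appendix 4: Proof of Theorem 4.1

Take $\varepsilon<m_*$. The corners are then disjoint, $|\mathcal T_\varepsilon|=(d+1)\varepsilon^d$, and the alternative has density at most $2$. Let $\mu_\varepsilon$ be its arc probability. Under the alternative, write
$$S_n=Z_n^\varepsilon+\Delta,\qquad\Delta(\tau)=n(n-1)\,\frac{\mu_\varepsilon(\tau)-\mu(\tau)}{\sigma(\tau)} .$$

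*The shift.* For a uniform point conditioned to lie in corner $k$, the minimum defining $D$ is attained at some $i\ne k$. So $D$ has the law of $\varepsilon U/(1-m_k)$. By (2), $p^+_\tau=\min\{1,\tau Dm_k\}^d+O(\varepsilon)$ in that corner.

Put $v=\tau\varepsilon$ and $\chi(\tau)=\int_{\mathcal T_\varepsilon}(1-p^+_\tau)$. These two facts and Lemma A.1(b) give
$$\chi(\tau)=\varepsilon^d\big(H(v)+O(\varepsilon)\big),\qquad0\le\chi(\tau)\le C\varepsilon^d\min\{1,1/v\}.\tag{21}$$

For $\tau\le1$, Lemma A.1(a) gives $|\mu_\varepsilon-\mu|\le C\varepsilon^d\tau^d$. For $\tau\ge1$, we count missing arcs and use $1-p^-_\tau\le C/\tau$ to get
$$(1-|\mathcal T_\varepsilon|)^2(1-\mu_\varepsilon)=1-\mu-\chi+O(\varepsilon^d/\tau).$$
Since $1-\mu_\varepsilon\le C/\tau$, this yields $\mu_\varepsilon-\mu=\chi+O(\varepsilon^d/\tau)$. By Lemma A.1(d),
$$|\Delta(\tau)|\le C\sqrt{n\varepsilon^{2d}}\quad(\tau\le1),\qquad|\Delta(\tau)|\le C\sqrt{n\varepsilon^{2d-1}\min\{v,1/v\}}\quad(\tau\ge1).\tag{22}$$
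Recall that $\tau\nu(\tau)\to dc_0$. So, uniformly for $v$ in compact subsets of $(0,\infty)$,
$$\Delta(v/\varepsilon)=(1+o(1))\sqrt{\frac{n\varepsilon^{2d-1}\,v}{dc_0}}\;H(v).\tag{23}$$

*The fluctuations.* Start with a uniform sample $(X_i)$, whose process we denote by $Z_n^0$. Replace each point in $\mathcal T_\varepsilon$ by an independent uniform point of $T\setminus\mathcal T_\varepsilon$. The result $(X_i^\varepsilon)$ follows $H^S_\varepsilon$. On the iid pairs $(X_i,X_i^\varepsilon)$, consider the kernel
$$b=b_\tau(X_1^\varepsilon,X_2^\varepsilon)-b_\tau(X_1,X_2).$$
It satisfies the first two hypotheses of Lemma A.2, and it vanishes unless $X_1$ or $X_2$ lies in $\mathcal T_\varepsilon$. By Lemma A.1(a), (b) and (21),
$$\mathbf E|b|\le2|\mathcal T_\varepsilon|\,\mathbf E|b_\tau(X_1^\varepsilon,X_2^\varepsilon)|+2\,\mathbf E\big[|b_\tau(X_1,X_2)|\,\mathbf I\{X_1\in\mathcal T_\varepsilon\}\big]\le C\varepsilon^{d-1}\min\{\tau^d,1/\tau\}.$$
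Lemmas A.2 and A.3(a) now give, for every $\tau$,
$$\mathbf E\big(Z_n^\varepsilon(\tau)-Z_n^0(\tau)\big)^2\le C\varepsilon^{d-1}.\tag{24}$$

Part (ii) follows from (22), (24) and asymptotic normality under $H_o$.

*The case $\gamma>\gamma^*$.* Both critical values are $(1+o(1))\sqrt{2L_2}$. Let $v^*$ maximize $vH(v)^2$. By (23),
$$\Delta(v^*/\varepsilon)/\sqrt{2L_2}\to\sqrt{\gamma/\gamma^*}>1 .$$
By (13), $Z_n^\varepsilon(v^*/\varepsilon)=O_P(1)$. So both tests reject with probability tending to one.

*The case $\gamma<\gamma^*$.* Now $\varepsilon$ and $n\varepsilon^{2d}$ are bounded by negative powers of $n$. By (22) and (23),
$$\sup_\tau|\Delta(\tau)|\le\big(\sqrt{\gamma/\gamma^*}+o(1)\big)\sqrt{2L_2}.$$
Let $E_n=\{\kappa<\Theta\}\cup[L^{-3}/\varepsilon,\,L^3/\varepsilon]$. By Lemma A.5, both $Z_n^\varepsilon$ and $Z_n^0$ are uniformly $O_P(L_2^{1/4})$ on $E_n$. So, with probability tending to one, $S_n$ and $Z_n^0$ stay below a fixed fraction, less than one, of the critical value there.

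Outside $E_n$, (22) gives $\sup|\Delta|=o(1/L)$. By (24) and Lemma A.6(a), $\sup|Z_n^\varepsilon-Z_n^0|=o_P(1/L)$ on $\{\kappa\ge\Theta\}$. Hence, up to $o(1)$, the power lies between the null rejection probabilities for the critical value shifted by $\pm1/L$. Both tend to $\alpha$ by Theorem 3.2.

*The triangle with its centroid.* With $y=v/2$, direct integration gives
$$H(v)=3-\frac{y^2}2\quad(y\le1),\qquad H(v)=\frac4y-\frac3{2y^2}\quad(y\ge1).$$
The function $\sqrt y\,H$ increases up to $y=9/8$ and then decreases. So $v^*=9/4$ and $v^*H(v^*)^2=1024/81$. Since $2dc_0=21/5$, we obtain $\gamma^*=1701/5120$. ∎
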